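# Exact Conditions for a Deterministic Robbins-Monro Algorithm with a Lyapunov Function to Cluster Only at Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic Robbins-Monro recursions that eventually stay in a compact subset of the domain of a $C^1$ function with a $C^2$ strict Lyapunov function. The weights $\delta_t\ge0$ tend to zero, have infinite sum and need not be monotone. The errors obey prescribed bounds $\varepsilon_t\to0$. Findley showed that in dimension one every cluster point is a zero. We prove that this is guaranteed in dimension two exactly when $\sum\delta_t\varepsilon_t<\infty$, and in higher dimensions exactly when $\sum\delta_t^2<\infty$ as well. For error-free analytic recursions with nonincreasing weights in dimension at least three, the exact condition is $\sum\delta_t^p<\infty$ for all $p>2$.

## 1 Introduction

This note determines how far a scalar convergence result of Findley (2002) extends to vector recursions whose errors tend to zero. The recursion is

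$$\theta_t=\theta_{t-1}-\delta_tf(\theta_{t-1})+\delta_tw_t,\quad t\ge1, \tag{1}$$

with $\theta_t,w_t\in R^d$. Its weights and errors satisfy

$$\delta_t\ge0,\quad \delta_t\to0,\quad \sum_{t=1}^\infty\delta_t=\infty, \tag{2}$$

$$\|w_t\|\le\varepsilon_t,\quad \varepsilon_t\to0. \tag{3}$$

Errors tending to zero, together with non-monotone weights, arise in the recursive estimation of misspecified moving average models; see Cantor and Findley (2006). We suppose that $\theta_t$ eventually stays in a compact subset of a bounded open set $\Theta$, on which $f$ is $C^1$ and has a $C^2$ Lyapunov function $V$:

$$\nabla V(\theta)^Tf(\theta)>0\quad\text{whenever } f(\theta)\ne0. \tag{4}$$

The question is whether the set $K$ of cluster points of $\theta_t$ satisfies

$$K\subseteq\Theta_0=\{\theta\in\Theta:f(\theta)=0\}. \tag{5}$$

Findley proved (5) for $d=1$, for a class of errors that includes (3). He adapted an argument of Fradkov from Derevitzkiĭ and Fradkov (1981), dispensing with its assumption of monotone, square summable weights. He also found a gap in that argument for $d>1$.

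The Proposition below shows that there are three different regimes. By part (a), when $d=2$ the errors must be restricted by $\sum\delta_t\varepsilon_t<\infty$, but square summability can still be dispensed with. By part (b), when $d\ge3$ square summability cannot be weakened at all, **even if every $w_t$ is zero and $V(\theta)=\|\theta\|^2$**. Parts (c) and (d) quantify what is gained from a lower bound in (4) or from analyticity. For example, if $w_t=0$ and $\delta_t=t^{-\alpha}$ with $0<\alpha\le1$, we obtain the following.

| Dimension | Class of $f$ and $V$ | (5) is guaranteed exactly for |
|---|---|---|
| $d\le2$ | $f\in C^1$, $V\in C^2$ | all $\alpha$ |
| $d\ge3$ | polynomial, rational or analytic on $\Theta$ | $\alpha\ge1/2$ |
| $d\ge3$ | $C^\infty$ | $\alpha>1/2$ |

Earlier results for $d>1$ are mainly of two kinds. The first kind allows general weights but assumes that $V(\Theta_0)$, or $V(K\cap\Theta_0)$, contains no interval; see Benaïm (1999, Proposition 6.4), Benaïm (2016, Proposition 2.3) and Chen (2002, Section 2.2). We make no such assumption. The second kind makes the increases of $V$ summable, as in Robbins and Siegmund (1971), or absorbs them by a condition such as $\nabla V^Tf\ge c\|f\|^2$, as in Polyak and Tsypkin (1973). The sufficiency assertion of (b) is this classical argument, and those of (c) and (d) are simple variants of it.

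The closest negative result is a flow on the circle given by Benaïm (1999, Remark 6.5), which is chain transitive although it has a strict Lyapunov function. Together with the realization of chain transitive sets as limit sets (Benaïm and Hirsch, 1996), it shows that a Lyapunov function alone does not protect against all vanishing perturbations. That construction chooses the perturbations and does not address $w_t=0$. The error-free pathologies of Daniilidis and Drusvyatskiy (2020) and Ríos-Zertuche (2022) concern discontinuous subgradient fields. To our knowledge, the sufficiency assertion of (a) and the error-free examples in (b)–(d) are new.

The examples combine two familiar ideas. An Euler step along a rotation moves outward, and a planar flow pressed against a boundary can perform a stick-slip cycle (see di Bernardo et al., 2008). The cycle in our last example also resembles elliptic bursting (Izhikevich, 2000). The planar proof applies Findley's observation that a scalar $f$ has an antiderivative to each level curve of $V$. Adding a small auxiliary function to a Lyapunov function, as we do there, is a standard device (Malisoff and Mazenc, 2009).

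## 2 The Proposition and Lemmas

Norms are Euclidean. We call $(f,V)$ a *Lyapunov pair* on a bounded open set $\Theta\subset R^d$ if $f\in C^1(\Theta)$, $V\in C^2(\Theta)$ and (4) holds on $\Theta$. As in Findley (2002), nothing is required of $f$ outside $\Theta$.

Fix sequences $\delta_t$ and $\varepsilon_t$ as in (2) and (3). A solution of (1) is *admissible* if $\|w_t\|\le\varepsilon_t$ for all $t$ and all but finitely many $\theta_t$ lie in a compact subset of $\Theta$. We say that $(\delta_t,\varepsilon_t)$ is *safe* for a class of Lyapunov pairs if (5) holds for every pair in the class and every admissible solution.

**Proposition** *Let $\delta_t$ satisfy (2), and let $0\le\varepsilon_t\to0$.*

(a) *For $d=2$, $(\delta_t,\varepsilon_t)$ is safe for all Lyapunov pairs if and only if*

$$\sum\delta_t\varepsilon_t<\infty. \tag{6}$$

*When (6) fails, there is a counterexample with $f$ cubic and $V$ quadratic on $\Theta$, and with $w_t=(\varepsilon_t,0)^T$.*

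(b) *For $d\ge3$, $(\delta_t,\varepsilon_t)$ is safe for all Lyapunov pairs if and only if (6) holds and*

$$\sum\delta_t^2<\infty. \tag{7}$$

*When (7) fails, there is a counterexample with $w_t=0$, $V(\theta)=\|\theta\|^2$, and a $C^\infty$ function $f$, depending on the weights, for which $\Theta_0$ is a line segment.*

(c) *Let $d\ge3$, $\varepsilon_t=0$ and $N>2$. Consider the Lyapunov pairs for which there is a $c>0$ such that*

$$\nabla V^Tf\ge c\|f\|^N\quad\text{on }\Theta. \tag{8}$$

*A sufficient condition for safety for this class is*

$$\sum\delta_t^{\,2+2/(N-2)}<\infty. \tag{9}$$

*If $\delta_t$ is nonincreasing, (9) is also necessary.*

(d) *Let $d\ge3$ and $\varepsilon_t=0$. A sufficient condition for safety for real analytic Lyapunov pairs is that $\sum\delta_t^p<\infty$ for every $p>2$. If $\delta_t$ is nonincreasing, this is necessary even for pairs that are polynomial on $\Theta$.*

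*In each counterexample, (5) fails for a nonempty open set of initial values $\theta_0$.*

Seven lemmas make up the proof. We write $\Delta g=g(\theta_t)-g(\theta_{t-1})$, and functions on the right side of a formula for an increment are evaluated at $\theta_{t-1}$. The letters $c,C$ denote positive constants independent of $t$. We begin with three observations.

(i) An admissible solution has $\|\theta_t-\theta_{t-1}\|=O(\delta_t)$, so the segments $[\theta_{t-1},\theta_t]$ eventually lie in a compact subset of $\Theta$. If $g$ is $C^2$ near a fixed compact set containing such a segment, Taylor's formula gives

$$\Delta g=-\delta_t\nabla g^Tf+O(e_t),\qquad e_t=\delta_t^2\|f(\theta_{t-1})\|^2+\delta_t\varepsilon_t. \tag{10}$$

Also $\|\theta_t-\theta_{t-1}\|^2=O(e_t)$.

(ii) Each example will consist of $f$ and $V$ on $R^d$, fixed errors $w_t$, a compact set and a time $T$. For all $\theta_T$ in some nonempty open set, the subsequent iterates will stay in the compact set and have a cluster point where $f\ne0$. This suffices. Take for $\Theta$ an open ball containing the compact set, and redefine $f$ outside $\Theta$ so that it is bounded and continuous on $R^d$. By Brouwer's fixed point theorem, each map $\theta\mapsto\theta-\delta_tf(\theta)+\delta_tw_t$ is onto. Hence the open set of values of $\theta_T$ has a nonempty open preimage at time $0$.

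(iii) An example extends to higher dimensions by adjoining an error-free variable $\zeta$ and using $(f(\theta),\zeta)$ and $V(\theta)+\|\zeta\|^2$. Then $\zeta_t\to0$, no new zeros appear, and (8) is preserved on bounded sets.

**Lemma 1** *(cf. Lemma 4 of Findley, 2002). Let $\theta_t$ be admissible, and let $\bar\theta\in K$ have $f(\bar\theta)\ne0$. For every neighborhood $E$ of $\bar\theta$, there is a $\gamma>0$ such that $V(K\cap E)$ contains the interval $(V(\bar\theta)-\gamma,V(\bar\theta))$.*

**Proof.** We may take $E$ to be a closed ball in $\Theta$, with center $\bar\theta$ and radius $\rho$, on which $\nabla V^Tf>0$. By (i), for large $t$ with $\theta_{t-1}\in E$,

$$\Delta V\le-c\delta_t\le-c'\|\theta_t-\theta_{t-1}\|$$

for some $c'>0$. Put $\gamma=c'\rho/2$, and let $y$ belong to the stated interval. There are arbitrarily large $t$ with $\|\theta_t-\bar\theta\|<\rho/2$ and $y<V(\theta_t)<y+\gamma$. Since $\sum\delta_t=\infty$, the sequence leaves $E$ after each such time. When it first does so, $V$ has fallen by at least $\gamma$.

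Thus infinitely many steps that start in $E$ cross the level $y$. Their lengths tend to zero, so their starting points have a cluster point in $K\cap E$ at which $V=y$. ■

The sufficiency assertions of (b), (c) and (d) follow quickly.

**Lemma 2** *An admissible solution satisfies (5) under the sufficient condition stated in any of (b), (c) and (d).*

**Proof.** By Lemma 1, it is enough that $V(\theta_t)$ converge. Since its tail is bounded, it is enough that the positive parts of its increments be summable. Under (6) and (7), this follows from (4) and (10).

In case (c), we have $\Delta V\le-c\delta_t\|f\|^N+C\delta_t^2\|f\|^2$. The right side is positive only if $\|f\|^{N-2}<C\delta_t/c$. It is therefore at most a constant times $\delta_t^{2+2/(N-2)}$.

For (d) we use Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4): if $g,h$ are real analytic on an open set and $h$ vanishes wherever $g$ does, then on each compact subset $|g|\ge c|h|^M$ for some $c,M>0$. Taking $g=\nabla V^Tf$ and $h=\|f\|^2$, we obtain the inequality in (8) on a compact set containing the tail of $\theta_t$. We may increase its exponent so that $N>2$, and then argue as for (c). ■

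For $d=2$, we must control the term $\delta_t^2\|f\|^2$ in (10) without summing it. The next lemma does so near a level curve.

**Lemma 3** *Let $f\in C^1(R^2)$ and $V\in C^2(R^2)$ satisfy $\nabla V^Tf\ge0$, and let (1)–(3) hold for large $t$. Let $\Gamma$ be a compact component of $\{V=0\}$ on which $\nabla V\ne0$, and suppose that $\nabla V^Tf>0$ at some $\bar\theta\in\Gamma$. Then $\Gamma$ has an open neighborhood $A$ with $C^2$ coordinates*

$$(x,y)\in(R/Z)\times(-b,b),\qquad y=V,$$

*and there is a function $W$, continuous near the compact set $\bar A$, with the following property. For every sufficiently small $\eta>0$, the function $U=V+\eta W$ satisfies*

$$\Delta U\le C\delta_t\varepsilon_t \tag{11}$$

*for all sufficiently large $t$ such that $\theta_{t-1}\in A$.*

**Proof.** The curve $\Gamma$ is $C^2$-diffeomorphic to the unit circle. Extend such a diffeomorphism to a $C^2$ map from a neighborhood of $\Gamma$ into $R^2$, and normalize it to obtain a circle-valued function $x$. The map $(x,V)$ is injective on $\Gamma$ and has an invertible derivative there. It therefore maps some neighborhood of $\Gamma$ diffeomorphically onto $(R/Z)\times(-2b,2b)$. Let $A$ be the part where $|y|<b$.

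In these coordinates,

$$p=\nabla x^Tf,\qquad q=\nabla V^Tf\ge0$$

are $C^1$ functions. Since $\nabla x$ and $\nabla V$ are independent on $\bar A$ and $q$ is bounded there,

$$\|f\|^2\le C_1(p^2+q)\quad\text{on }A. \tag{12}$$

After decreasing $b$, there is an arc $I$ about $x(\bar\theta)$ such that $q$ has a positive lower bound on $I\times[-b,b]$. Choose a smooth $\beta(x)\ge0$, supported in $I$, with integral one. Then $\beta\le Cq$ on $A$. Define

$$m(y)=\int_0^1p(\xi,y)\,d\xi,\qquad W(x,y)=\int_0^x\{p(\xi,y)-m(y)\beta(\xi)\}\,d\xi.$$

The last integrand has mean zero, so $W$ is periodic in $x$. Both $W$ and $W_x=p-m\beta$ are $C^1$.

For large $t$, a step from $A$ stays in the part of the chart where $|y|\le3b/2$. Using a local lift of $x$, we obtain from (i)

$$\Delta x=-\delta_tp+O(e_t),\quad \Delta y=-\delta_tq+O(e_t),\quad (\Delta x)^2=O(e_t).$$

Since $|m\beta p|\le Cq$, it follows that

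$$\Delta W=W_x\Delta x+O\big((\Delta x)^2+|\Delta y|\big)\le-\delta_tp^2+C_2\delta_tq+C_2e_t.$$

If $\eta\le\min\{1/2,1/(2C_2)\}$, then

$$\Delta U\le-\eta\delta_t(p^2+q)+C_3\delta_t^2\|f\|^2+C_3\delta_t\varepsilon_t.$$

By (12), this gives (11) once $\delta_t\le\eta/(C_1C_3)$. ■

We can now prove the sufficiency assertion of (a).

**Lemma 4** *If $d=2$ and (6) holds, every admissible solution satisfies (5).*

**Proof.** Let $Q\subset\Theta$ be a compact set containing the tail of $\theta_t$. Choose smooth functions $\chi,\chi_1$ with values in $[0,1]$ and compact support in $\Theta$, such that $\chi=1$ near $Q$ and $\chi_1=1$ near the support of $\chi$. Replace $f$ by $\chi f$, and $V$ by $\chi_1V+(1-\chi_1)\|\theta\|^2$. Nothing changes near $Q$, so the conclusion of Lemma 1 remains valid. Now $\nabla V^Tf\ge0$ on $R^2$, and the level sets of $V$ are compact.

Suppose (5) fails. By Lemma 1, $V(K\setminus\Theta_0)$ contains an interval. The critical values of a $C^2$ function on $R^2$ have measure zero (Morse, 1939). Hence there is a $\bar\theta\in K\setminus\Theta_0$ at which $V$ takes a regular value, which we may assume is $0$. Apply Lemma 3 to the component of $\{V=0\}$ through $\bar\theta$. By Lemma 1, there is a $\tilde\theta\in K\cap A$ with $V(\tilde\theta)=-3a$ for some $a>0$. Fix $\eta$ so small that (11) applies and $\eta|W|\le a/8$ on $A$.

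The set $\Gamma'=\{\theta\in A:y=-2a\}$ is a Jordan curve. Its complement has two components, each with boundary $\Gamma'$, so each meets $A$. As $A\setminus\Gamma'$ has just two components, the component $O$ of $R^2\setminus\Gamma'$ containing $\bar\theta$ satisfies

$$O\cap A=\{\theta\in A:y>-2a\}.$$

Since $\tilde\theta,\bar\theta\in K$, there are arbitrarily large $n<n'$ with $\theta_n\notin O$, $\theta_{n'}\in A$ and $V(\theta_{n'})>-a$. Let $j>n$ be the least index for which $\theta_j,\dots,\theta_{n'}$ all lie in $O$. The segment $[\theta_{j-1},\theta_j]$ meets $\Gamma'$. For large $n$, therefore, $\theta_j\in A$ and $V(\theta_j)<-7a/4$.

Let $j'\le n'$ be the first index after $j$ with $V(\theta_{j'})>-a$. At large times, every step from the compact set $\{\theta\in A:-2a\le y\le-a\}$ ends in $A$. By induction, $\theta_j,\dots,\theta_{j'}$ all lie in $A$. Hence (11) gives

$$\frac a2<U(\theta_{j'})-U(\theta_j)\le C\sum_{t>n}\delta_t\varepsilon_t.$$

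For large $n$ this contradicts (6). ■

We turn to the examples. The first two reduce to the same planar system. Put $\mu=1/50$, and for $X=(s,z)$ define

$$G(X)=(G_1,G_2)=\big(z+\mu(s-1),\ 1-s+\mu z\big),\qquad R=\|X-(1,0)\|.$$

Thus $G$ is an expanding spiral about $(1,0)$, and $\nabla(R^2)^TG=2\mu R^2$. On $\{s\ge0,\ R>1\}$, the equations $1-s=R\cos\phi$ and $z=R\sin\phi$ define a smooth angle $\phi\in(0,2\pi)$. The function $B=\log R-2\mu\phi$ satisfies

$$\nabla B^TG=-\mu,\qquad \frac{\partial B}{\partial s}=\frac{s-1-2\mu z}{R^2}. \tag{13}$$

Define the compact set

$$D=\{s\ge0,\ 1/3\le R\le2\}\cup\{s\ge0,\ R\ge2,\ B\le\log2\}.$$

On $D$ we have $R\le2e^{4\pi\mu}<2.6$ and $\|G\|\le3$. Call

$$X\mapsto X+hG(X)+k(1,0) \tag{14}$$

an *$\eta$-step* if $0\le h,k\le\eta$, the new point has nonnegative first coordinate, and $k\le\eta h$ in case $s>1/2$.

**Lemma 5** *For sufficiently small $\eta>0$, every $\eta$-step from $D$ ends in $D$. If a sequence $X_t=(s_t,z_t)$ in $D$ is generated by such steps, with coefficients $h_t,k_t$, and if $s_t\le1/2$ for all large $t$, then $\sum k_t<\infty$.*

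**Proof.** Take $\eta<1/100$, so that steps have length less than $0.05$. Only the cases $R<0.4$ and $R>1.9$ need checking.

If $R<0.4$, then $s>1/2$, and the new value of $R$ is at least $(1+\mu h)R-\eta h$. This is at least $R$ when $\eta\le\mu/3$.

If $R>1.9$, then $B\le\log2$, and the step stays in $\{s\ge0,\ 1.8\le R\le3\}$. The increment of $B$ is at most

$$-\mu h+k\,\partial B/\partial s+C(h+k)^2.$$

For $s\le1/2$, (13) gives $\partial B/\partial s\le-\mu$. For $s>1/2$, we have $k\le\eta h$. In both cases the increment is nonpositive when $\eta$ is small. This proves the first assertion.

On $D\cap\{s\le1/2\}$ we have $G_2>0.4$. If the sequence eventually stays there, the boundedness of $z_t$ gives $\sum h_t<\infty$. The boundedness of $s_t$ then gives $\sum k_t<\infty$. ■

This yields the necessity of (6) and completes (a), (c) and (d).

**Lemma 6** *If (6) fails, the counterexample described in (a) exists. If $N>2$, $\delta_t$ is nonincreasing and (9) fails, there is a counterexample with $d=3$ and $w_t=0$ that satisfies (8). It is polynomial on $\Theta$ when $N$ is an even integer.*

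**Proof.** For the first assertion, take

$$\theta=(s,z),\quad f=-s^2G,\quad V=-R^2,\quad w_t=(\varepsilon_t,0)^T.$$

Then $\nabla V^Tf=2\mu s^2R^2$, so (4) holds. The recursion has the form (14), with $h_t=\delta_ts_{t-1}^2$ and $k_t=\delta_t\varepsilon_t$. For a step from $D$ we have $s_t\ge s_{t-1}(1-3\delta_ts_{t-1})$, and $k_t\le4\varepsilon_th_t$ if $s_{t-1}>1/2$. So all steps from $D$ after some time $T$ are $\eta$-steps.

Let $\theta_T\in D$. Since $\sum k_t=\infty$, Lemma 5 gives a cluster point with $s\ge1/2$ and $R\ge1/3$. There $f\ne0$.

For the second assertion, write $\theta=(u,z)$ with $u$ complex and $z$ real. Put $s=|u|^2$ and $m=(N-2)/2$, and define

$$f(u,z)=-\Big(\big\{i(1-s)+\tfrac12s^mG_1(s,z)\big\}u,\ \ s^{m+1}G_2(s,z)\Big),\qquad V=-(s-1)^2-z^2.$$

This $f$ is $C^1$, and it is polynomial when $m$ is an integer. We have $\nabla V^Tf=2\mu s^{m+1}R^2$, while $\|f\|\le Cs^{1/2}R$ on bounded sets. As $N=2m+2$, both (8) and (4) follow.

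With $w_t=0$, the pair $(s_t,z_t)$ obeys (14) exactly, with

$$h_t=\delta_ts^{m+1},\qquad k_t=\delta_t^2s\big\{(1-s)^2+\tfrac14s^{2m}G_1^2\big\}.$$

Choose $T$ so large that all later steps from $D$ are $\eta$-steps and satisfy $s_t\ge s_{t-1}/2$. Start with $(s_T,z_T)\in D$ and $s_T>0$.

Suppose $s_t\le1/2$ for all $t\ge T'$, where $T'\ge T$. Then for $t>T'$,

$$s_t\ge s_{t-1}\big(1-3\delta_ts_{t-1}^m+\delta_t^2/4\big).$$

If $s_{t-1}^m\le\delta_t/12$, this gives $s_t\ge s_{t-1}$. Otherwise $s_t\ge\frac12(\delta_t/12)^{1/m}$. Since the weights are nonincreasing, induction yields $s_t\ge\min\{s_{T'},c\delta_t^{1/m}\}$. Thus $k_t\ge(c/4)\delta_t^{2+1/m}$ for large $t$. Since (9) fails, $\sum k_t=\infty$, contrary to Lemma 5. So again there is a cluster point with $s\ge1/2$ and $R\ge1/3$, where $f\ne0$. ■

To obtain the necessity assertion of (d), suppose $\sum\delta_t^p=\infty$ for some $p>2$, and apply Lemma 6 with an even $N$ such that $2+2/(N-2)\le p$.

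The remaining assertion of (b) concerns arbitrary non-monotone weights. In its example, the zeros form an axis about which the iterates rotate. Discretization error makes them climb slowly along this axis until they are expelled from its neighborhood.

**Lemma 7** *If (2) holds and $\sum\delta_t^2=\infty$, there is a counterexample with $d=3$, $w_t=0$, $V=\|\theta\|^2$ and $f\in C^\infty$, in which $\Theta_0$ is the intersection of $\Theta$ with a coordinate axis.*

**Proof.** *Construction.* Every positive nondecreasing function $g$ on $(0,\infty)$ has a nondecreasing minorant that is $C^\infty$ on $[0,\infty)$, at most $1$, zero at $0$ and positive elsewhere. One such function is

$$\sum_{j\ge1}2^{-j}\min\{1,g(1/j)\}\,\psi(s-1/j),$$

where $\psi(x)=e^{-1/x}$ for $x>0$ and $\psi(x)=0$ otherwise. We choose two functions $\lambda,\kappa$ of this kind.

Take $0=t_0<t_1<\cdots$ such that

$$\sum_{t_{n-1}<t\le t_n}\delta_t^2\ge2^{n+5},$$

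and put $\sigma_n=\sum_{t\le t_n}\delta_t$. First choose $\lambda$ so that

$$36\,\sigma_n\lambda(2^{-n})\le1,\quad n\ge1. \tag{15}$$

For $r>0$, let $n(r)$ be the least $n\ge1$ such that $\delta_t\le r\lambda(r)/164$ for all $t>t_{n-1}$. Since $n(r)$ is finite and nonincreasing in $r$, we can next choose $\kappa$ so that

$$\kappa(s)\le\frac{s^2\lambda(s)}{100},\qquad 10\,\sigma_{n(r)}\,\kappa(21r)\le r,\qquad s,r>0. \tag{16}$$

Write $\theta=(u,z)$ as before, with $s=|u|^2$ and $V=s+z^2$. Put $H=s+z-1$, and define

$$f(\theta)=\kappa(s)\,\theta-(iu,0)-\lambda(s)H\,(zu,-s). \tag{17}$$

The vectors $\theta$, $(iu,0)$ and $(zu,-s)$ are mutually orthogonal. Hence $\nabla V^Tf=2\kappa(s)V$, which is positive for $s>0$. Also $f=0$ for $s=0$. So (4) holds, and the zeros form the $z$-axis.

*Basic estimates.* Let $D'=\{|z|\le2,\ V\le5\}$. On $D'$ we have $|H|\le17/4$, so $a=\lambda Hz-\kappa$ satisfies $|a|\le9\lambda\le9$. The recursion gives

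$$\Delta s=2\delta_tas+\delta_t^2s(1+a^2),\qquad \Delta z=-\delta_t(\lambda Hs+\kappa z), \tag{18}$$

$$V(\theta_t)=(1-\delta_t\kappa)^2V+\delta_t^2s(1+\lambda^2H^2V).$$

Choose $T$ so large that $\delta_t\le1/36$ for $t>T$, and that every step from $D'$ after time $T$ changes $z$ and $V$ by less than $0.1$ and satisfies

$$s_{t-1}/2\le(1-18\delta_t\lambda)s_{t-1}\le s_t\le2s_{t-1}, \tag{19}$$

$$\Delta V\ge-10\delta_t\kappa+\delta_t^2s, \tag{20}$$

$$\Delta V\le-c\delta_t\quad\text{if } s_{t-1}\ge1/180. \tag{21}$$

These steps preserve $D'$. Indeed, if $z\ge1.9$, then $H>0$ and $\Delta z\le0$. If $z\le-1.9$, then $H<0$ and $\Delta z\ge0$. If $V\ge4.9$, then $s\ge0.9$ and (21) applies.

Start from any $\theta_T\in D'$ with $s_T>1/2$. We claim that $s_t\ge2^{-n-2}$ for $T\le t\le t_n$. By (19), a step that takes $s$ from at least $2^{-n}$ to below $2^{-n}$ leaves it at least $2^{-n-1}$. While it remains below $2^{-n}$, up to time $t_n$, it is multiplied by a total factor of at least $1-18\sigma_n\lambda(2^{-n})\ge1/2$. This proves the claim, and consequently

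$$\sum_{t_{n-1}<t\le t_n}\delta_t^2s_{t-1}\ge8\quad\text{whenever } t_{n-1}\ge T. \tag{22}$$

It suffices to prove that $s_t>1/10$ infinitely often. Suppose not, and let $t^*>T$ be the least index such that $s_t\le1/10$ for all $t\ge t^*$. By (19), $s_{t^*}>1/20$.

We use the functions $L_\nu=z+\nu s-1$ for $\nu=3/4$ and $\nu=2$. By (18),

$$\Delta L_\nu=\delta_t\big\{\lambda Hs(2\nu z-1)-\kappa(z+2\nu s)\big\}+\nu\delta_t^2s(1+a^2). \tag{23}$$

Here and below, $\lambda$ and $\kappa$ in increment formulas are evaluated at $s_{t-1}$. For $s\le1/10$, substitution in $V=s+z^2$ shows that

$$L_{3/4}<0\ \text{ and }\ z\ge0\quad\Longrightarrow\quad s\le3(1-V), \tag{24}$$

$$L_2>0\quad\Longrightarrow\quad z>0.8\ \text{ and }\ 1-V\le3s. \tag{25}$$

*Step 1: $L_{3/4}(\theta_t)<0$ for all $t\ge t^*$.* If $L_{3/4}\ge0$ and $s\le1/10$, then $H\ge s/4$ and $\frac32z-1>0.38$. The expression in braces in (23) is then at least $0.09\lambda s^2-3\kappa\ge0$. So $\Delta L_{3/4}\ge\frac34\delta_t^2s$. Once nonnegative, $L_{3/4}$ would stay nonnegative and, by (22), tend to infinity. This is impossible in $D'$.

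*Step 2: $L_2(\theta_t)\le0$ for some $t\ge t^*$.* Otherwise, Step 1, (25) and (24) give $1-V(\theta_{t^*})\ge1/60$. Whenever $1-V\ge1/60$, (25) gives $s\ge1/180$, so (21) applies. By induction it applies at every later step, and $V(\theta_t)\to-\infty$. This is also impossible.

*Step 3: $L_2(\theta_t)>0$ infinitely often.* If $L_2\le0$, then $H\le-s$, and (18) and (16) give

$$\Delta z\ge\delta_t(\lambda s^2-2\kappa)\ge\delta_t\kappa.$$

If this held for all large $t$, we would have $\sum\delta_t\kappa(s_{t-1})<\infty$. Then (20) and (22) would make $V(\theta_t)$ unbounded.

*Step 4: the contradiction.* By Steps 2 and 3, there is a $j>t^*$ with $L_2(\theta_{j-1})\le0<L_2(\theta_j)$. Put $r=s_{j-1}\in(0,1/10]$. At $\theta_{j-1}$ we have $H\le-r$, and $z>0.7$ because $z_j>0.8$. Hence (23) gives

$$0<-\delta_jr^2\lambda(r)+164\,\delta_j^2r.$$

Thus $\delta_j>r\lambda(r)/164$, so that $T<j\le t_{n-1}$ for $n=n(r)$. Moreover, (25) and (19) give $V(\theta_j)\ge1-6r$.

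We show by induction that, for $j\le t\le t_n$,

$$z_t>0,\qquad V(\theta_t)\ge1-7r+\sum_{j<l\le t}\delta_l^2s_{l-1}. \tag{26}$$

This holds for $t=j$. If it holds at the times $j,\dots,t-1$, then Step 1 and (24) give $s\le21r$ at those times. By (16), the negative terms in (20) contribute a total loss of at most $10\sigma_n\kappa(21r)\le r$. This proves the second inequality at time $t$. It implies $z_t^2\ge1-0.7-0.1=0.2$. Since $z_t>z_{t-1}-0.1>-0.1$, we also obtain $z_t>0$.

Taking $t=t_n$ in (26) and using (22), we find $V(\theta_{t_n})>8$, although $V\le5$ on $D'$. Hence the sequence has a cluster point with $s\ge1/10$, where $f\ne0$. With observations (ii) and (iii), this proves Lemma 7 and the Proposition. ■

**Remark.** Lemma 3 uses the fact that the component of $f$ tangent to a level curve is locally a derivative along that curve. On a level surface the tangential component can circulate, as the term $(iu,0)$ in (17) does, and Lemma 7 shows that this obstruction is real.

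Part (a), with $\delta_t=1/t$ and $\varepsilon_t=1/\log(t+1)$, shows that restoring Fradkov's monotone, square summable weights does not rescue the deterministic assertion (5) for $d\ge2$. It does not refute his stochastic theorem, because (3) takes no account of cancellation among the errors. The necessity assertions of (c) and (d) have been proved only for nonincreasing weights.

## References

[1] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 1-68.

[2] Benaïm, M. (2016). On strict convergence of stochastic gradients. arXiv:1610.03278.

[3] Benaïm, M. and M. W. Hirsch (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* 8, 141-176.

[4] Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5-42.

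[5] Cantor, J. L. and D. F. Findley (2006). Recursive estimation of possibly misspecified MA(1) models: Convergence of a general algorithm. *IMS Lecture Notes Monogr. Ser.* 52, 20-47.

[6] Chen, H.-F. (2002). *Stochastic Approximation and Its Applications.* Kluwer: Dordrecht.

[7] Daniilidis, A. and D. Drusvyatskiy (2020). Pathological subgradient dynamics. *SIAM J. Optim.* 30, 1327-1338.

[8] Derevitzkiĭ, D. P. and A. L. Fradkov (1981). *Applied Theory of Discrete Adaptive Control Systems.* (In Russian; cited here as described in [10].) Nauka: Moscow.

[9] di Bernardo, M., C. J. Budd, A. R. Champneys and P. Kowalczyk (2008). *Piecewise-smooth Dynamical Systems: Theory and Applications.* Springer: London.

[10] Findley, D. F. (2002). Convergence of a Robbins-Monro algorithm for recursive estimation with non-monotone weights for functions with a restricted domain and multiple zeros. Statistical Research Report RR2001/02 (revised), U.S. Census Bureau.

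[11] Izhikevich, E. M. (2000). Subcritical elliptic bursting of Bautin type. *SIAM J. Appl. Math.* 60, 503-535.

[12] Malisoff, M. and F. Mazenc (2009). *Constructions of Strict Lyapunov Functions.* Springer: London.

[13] Morse, A. P. (1939). The behavior of a function on its critical set. *Ann. of Math.* 40, 62-70.

[14] Polyak, B. T. and Ya. Z. Tsypkin (1973). Pseudogradient adaptation and training algorithms. *Automation and Remote Control* 34, 377-397.

[15] Ríos-Zertuche, R. (2022). Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res.* 47, 3184-3206.

[16] Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233-257. Academic Press: New York.
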